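# The Price of Robustness in Consensus Ranking: Exact Value, Optimal Breakdown Rate and Efficient Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kemeny median can be overturned by an arbitrarily small contamination of the data, and allowing ties has been proposed as a remedy that costs almost no accuracy. We determine what this remedy costs in the worst case. Call a bucket ranking statistic *robust* if its breakdown function is positive at every distribution. We prove that every robust statistic on $n$ items admits, among the rankings compatible with its outputs, an excess Kendall loss of at least $(n-2)/(3n)$ in the worst case. The Borda count with ties attains this value for every $n$, so it is an exactly minimax robust approximation of the Kemeny median. No unanimity, symmetry or computational assumption is involved. We also show that the best breakdown function guaranteed uniformly over distributions and numbers of items has order $\sqrt\delta$, where $\delta$ is the proportion of pairs that the attack must reverse. A polynomial-time statistic attains this order with an excess loss arbitrarily close to the minimax value. Finally, preventing only the near-total reversal of the output already has a cost that does not vanish with $n$.

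## 1. Introduction

A consensus ranking should be close to the preferences it summarizes, and it should survive the corruption of a small part of them. The median of Kemeny (1959) is optimal for the first purpose but can fail completely for the second. Goibert, Calauzènes, Irurozki and Clémençon (2023) formalized this tension by adapting the *breakdown function* of robust statistics to rankings, a criterion since applied to decentralized aggregation (Le Caillec et al., 2026). They bounded this function for classical medians and proposed to merge nearly indifferent items into *buckets*. Their experiments on four items show a large gain in robustness for a negligible increase in loss. This raises the question studied here: which combinations of loss and robustness can be guaranteed by *any* statistic with ties? Social choice theory offers qualitative impossibility results. Continuity (Chichilnisky, 1982) and proximity preservation (Baigent, 1987) are each incompatible with the combination of anonymity and unanimity, and cyclic profiles obstruct approximate agreement on rankings under a unanimity requirement (Wood et al., 2024). These results do not measure a loss of accuracy. On the constructive side, Liang et al. (2025) stabilize the sorting of a given score vector by returning a set of rankings, and prove their operator optimal for that task. They do not ask how close stable scores can come to a median. For the Borda count, Coppersmith et al. (2010) proved an approximation factor of 5, and an additive bound follows from an inequality of Daniels (1950). We show that this additive bound is a barrier for all robust statistics. To our knowledge, no minimax result on the loss/robustness tradeoff was previously available.

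Section 2 gives the framework and lists the contributions. Section 3 states the limits that apply to all statistics, and Section 4 constructs statistics that reach them. Section 5 compares these statistics with the merging procedures on an example. Complete proofs are in the appendices.

## 2. Framework and Problem Statement

Throughout, $n\ge3$ and $N=n(n-1)/2$. A ranking $\sigma\in\mathfrak S_n$ gives rank $\sigma(i)$ to item $i$, and $\sigma^{\rm rev}$ is its reverse. We write $\mathcal M$ for the simplex of distributions on $\mathfrak S_n$, and ${\rm TV}(p,q)=\frac12\sum_\sigma|p(\sigma)-q(\sigma)|$.

### 2.1 Ranking Data, Buckets and Losses

The Kendall distance $d_\tau$ is the proportion of pairs on which two rankings disagree. For $p\in\mathcal M$, let
$$L_p(\sigma)=\mathbb E_{\Sigma\sim p}\,d_\tau(\sigma,\Sigma),\qquad L_p^\star=\min_\sigma L_p(\sigma).$$
The minimizers are the Kemeny medians.

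A *bucket ranking* $\pi$ is an ordered partition of $[n]$. We write $i\prec_\pi j$ if $i$ is in an earlier bucket than $j$, and $\sigma\in\pi$ if $\sigma$ is obtained by breaking the ties of $\pi$. For $s\in\mathbb R^n$, the bucket ranking ${\rm ord}(s)$ sorts the items by increasing $s_i$ and ties equal values. A *statistic* is any map $T$ from $\mathcal M$ to bucket rankings.

**Loss of a bucket ranking.** A tie declares both orders acceptable. Our main criterion is therefore the loss of the worst accepted ranking,
$$L_p^{\max}(\pi)=\max_{\sigma\in\pi}L_p(\sigma).$$
We also use the losses $L^\theta_p(\pi)$, $\theta\in[0,1]$, derived from the distances of Fagin et al. (2006). A pair costs $1$ if $\pi$ orders it against $\Sigma$, costs $\theta$ if $\pi$ ties it, and costs $0$ otherwise. This cost is averaged over pairs and over $\Sigma\sim p$.

Thus $L^1_p$ is the expected Hausdorff distance to $\Sigma$, and $L_p^{1/2}$ is the expectation of the averaged Hausdorff distance $H^{(1/2)}$ of Goibert et al. (2023). The latter is also the mean of $L_p(\sigma)$ over $\sigma\in\pi$, so $L_p^{1/2}\le L_p^{\max}$. The *regrets* of a statistic are
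$$R^{\max}(T)=\sup_p\big(L_p^{\max}(T(p))-L^\star_p\big),\qquad R^{\theta}(T)=\sup_p\big(L_p^{\theta}(T(p))-L^\star_p\big).$$
For reference, always tying all items gives $R^{\max}=1$ and $R^{1/2}=1/2$.

### 2.2 Robust Statistics

A pair is a *conflict* between $\pi$ and $\pi'$ if both order it strictly, in opposite directions. Let $D(\pi,\pi')$ be the proportion of conflicting pairs.

**Definition 2.1 (Breakdown function).** For $\delta\in(0,1]$,
$$\varepsilon^\star_{p,T}(\delta)=\inf\{{\rm TV}(p,q):\ D(T(p),T(q))\ge\delta\},$$
with value $1$ if the set is empty. The statistic $T$ is *$\delta$-robust* if $\varepsilon^\star_{p,T}(\delta)>0$ for every $p$. It is *robust* if it is $\delta$-robust for every $\delta>0$.

**Relation to earlier notions.** Goibert et al. (2023) measure the effect of an attack by
$$H^{\rm NS}(\pi,\pi')=\max_{\sigma'\in\pi'}\min_{\sigma\in\pi}d_\tau(\sigma,\sigma')$$
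or by its symmetrization. Both dominate $D$. Our requirement is thus weaker than theirs, and all our impossibility results hold for their breakdown functions too. Also, $D(\pi,\pi')=0$ means that $\pi$ and $\pi'$ share a ranking, which is the consistency condition of Liang et al. (2025).

**Continuous scoring methods.** If $s:\mathcal M\to\mathbb R^n$ is continuous, then ${\rm ord}(s(q))$ refines ${\rm ord}(s(p))$ for all $q$ close to $p$. Hence ${\rm ord}\circ s$ is robust, even with $H^{\rm NS}$ in place of $D$. The simplest example is the *Borda statistic*
$$B(p)={\rm ord}(b(p)),\qquad b_i(p)=\tfrac1n\,\mathbb E_{\Sigma\sim p}\,\Sigma(i).$$

### 2.3 Challenges and Contributions

A robust statistic need not treat items symmetrically or respect unanimous preferences. It can be exactly optimal at any prescribed distribution. A hard distribution must therefore be built from the statistic itself.

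**Contribution 1.** Using a fixed point argument, we compute the minimax regret of robust statistics for every $n$, both for $L^{\max}$ and for the Hausdorff loss $L^1$ (Theorem 3.1).

A positive breakdown function may still be arbitrarily small. In practice, one needs a budget that depends neither on the data nor on the number of items.

**Contribution 2.** We show that the optimal uniform budget has order $\sqrt\delta$ (Theorem 3.3). We attain this order in polynomial time, with nearly minimax regret (Theorem 4.3).

One might hope to avoid any price by ruling out only catastrophic attacks.

**Contribution 3.** For every fixed $\delta<1$, we show that the regret of $\delta$-robust statistics stays bounded away from zero as $n\to\infty$ (Theorem 3.4).

## 3. Robustness - Limits for All Bucket Ranking Statistics

### 3.1 The Exact Price of Robustness

Set
$$\ell_n=\frac{n+1}{3n},\qquad c_n=1-2\ell_n=\frac{n-2}{3n}.$$

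**Theorem 3.1.** *For every $n\ge3$,*
$$\min_{T\ {\rm robust}}R^{\max}(T)=c_n,\qquad \min_{T\ {\rm robust}}R^{\theta}(T)=\theta-\ell_n\quad\text{for }\theta\in[2/3,1],$$
*and the Borda statistic attains these minima. More generally, every $\delta$-robust statistic satisfies*
$$R^{\max}(T)\ge c_n-6\sqrt\delta,\qquad R^\theta(T)\ge\theta-\ell_n-6\sqrt\delta\quad\text{for }\theta\in[0,1].$$
*If in addition it never outputs ties, then $R^{\max}(T)\ge1-12\sqrt\delta$.*

Ties are thus essential: for small $\delta$ and large $n$, they lower the price from about $1$ to about $1/3$. The two minima are unchanged if robustness is defined with $H^{\rm NS}$, since $B$ is robust in that sense. For $\theta=1/2$, the price lies between $c_n/2$ and $c_n$. The proof also shows that no robust statistic guarantees $L_p^{\max}(T(p))\le\alpha L_p^\star$ with $\alpha<(2n-1)/(n+1)$.

The core of the lower bound is that every continuous scoring method meets a distribution with a real consensus on which *each strict comparison it makes is unanimously rejected*. Let $V(p)=\mathbb E\,d_\tau(\Sigma,\Sigma')$ for independent $\Sigma,\Sigma'\sim p$.

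**Proposition 3.2.** *For every continuous $s:\mathcal M\to\mathbb R^n$, there is $p\in\mathcal M$ with $V(p)\le\ell_n$ such that $\sigma^{\rm rev}\in{\rm ord}(s(p))$ for every $\sigma$ in the support of $p$.*

*Proof sketch.* Round a vector on a randomly shifted grid and break ties by index. The law of the resulting ranking depends continuously on the vector and always has $V\le\ell_n$. We apply this rounding to $-Ks(p)$, use Brouwer's theorem, and let $K\to\infty$. To deduce the lower bounds of Theorem 3.1, we approximate a $\delta$-robust statistic by a continuous score. Appendix B gives the details, and Section 4.1 proves the upper bounds.

### 3.2 The Best Uniform Breakdown Function

Let $\omega_n=(\log(n+1)/n)^{1/3}$.

**Theorem 3.3.** *If $R^{1/2}(T)\le\frac12-\gamma$ for some $\gamma>0$, then for every $\delta\in(0,1]$,*
$$\inf_p\varepsilon^\star_{p,T}(\delta)\le\frac{144}{\gamma^2}\big(\sqrt\delta+\omega_n\big).$$

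In particular, this applies when $R^{\max}(T)\le\frac12-\gamma$.

*Proof sketch.* We adapt the fingerprinting method from differential privacy (Bun et al., 2014; Dwork et al., 2015). An accurate summary of $k$ noisy votes must be correlated with the noise of these votes. However, a family of bucket rankings with few mutual conflicts has small metric entropy. This limits the correlation to order $\sqrt\delta+\omega_n$ per vote. See Appendix C.

**Why uniform guarantees count conflicts.** The quantity $H^{\rm NS}(\pi,\pi')$ is the proportion of pairs that are strict in $\pi$ and tied or reversed in $\pi'$. Suppose it is below $\delta$ for all pairs of distributions within some fixed distance. Applying this in both directions shows that breaking the ties of $T$ by index yields a $2\delta$-robust statistic without ties. Theorem 3.1 then gives $R^{\max}(T)\ge1-17\sqrt\delta$. A useful uniform guarantee must therefore let ties appear and disappear.

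### 3.3 Attacks of Large Amplitude

**Theorem 3.4.** *Let $k\ge7$ be an integer and $n\ge k^2$. If $R^{1/2}(T)\le1/(160k^6)$, then $\varepsilon^\star_{p,T}(1-6/k)=0$ for some $p$.*

So any sufficiently accurate deterministic approximation of the Kemeny median, with or without ties, can have 99% of its pairs reversed by arbitrarily small attacks.

*Proof sketch.* We build a path of distributions along which all near-optimal outputs lie in two almost opposite clusters. The statistic must switch clusters somewhere on the path. See Appendix D.

## 4. Optimal Robust Consensus Statistics

### 4.1 The Borda Statistic

Let $x^\pi_{ij}$ equal $1$, $0$ or $-1$ according as $i\prec_\pi j$, the two items are tied, or $j\prec_\pi i$. Let ${\rm tie}(\pi)$ be the proportion of tied pairs. With $b=b(p)$, define
$$A_p(\pi)=\frac2N\sum_{i<j}x^\pi_{ij}(b_j-b_i),\qquad A_p^\star=\frac2N\sum_{i<j}|b_j-b_i|\ \ge\ A_p(\pi).$$
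The following lemma is Daniels' inequality, in a form that allows ties. It is proved in Appendix E.

**Lemma 4.1.** *For all $p$ and $\pi$, $\ \big|1-2L_p^{1/2}(\pi)-A_p(\pi)\big|\le c_n\,(1-{\rm tie}(\pi))$.*

Applied to a median, the lemma gives $L_p^\star\ge(1-A_p^\star-c_n)/2$. Applied again to a ranking $\sigma$, it gives
$$L_p(\sigma)-L_p^\star\le c_n+\tfrac12\big(A_p^\star-A_p(\sigma)\big).\tag{1}$$
For a bucket ranking with $t={\rm tie}(\pi)$, we have $L_p^\theta(\pi)=L_p^{1/2}(\pi)+(\theta-\frac12)t$. In the same way,
$$L^\theta_p(\pi)-L_p^\star\le(1-t)\,c_n+t\,(\theta-\ell_n)+\tfrac12\big(A_p^\star-A_p(\pi)\big).\tag{2}$$
The last term vanishes in (1) for every $\sigma\in B(p)$, and in (2) for $\pi=B(p)$. Since $\theta-\ell_n\ge c_n$ when $\theta\ge2/3$, the upper bounds of Theorem 3.1 follow.

Minimax optimality does not require giving up the Kemeny median where it is unambiguous.

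**Proposition 4.2.** *For every $\eta>0$, some continuous scoring method has $R^{\max}=c_n$ and returns the Kemeny median whenever all other rankings have loss at least $L_p^\star+\eta$.*

The proof is in Appendix E.

### 4.2 The Sparse Grid Statistic

The Borda statistic has no uniform guarantee, because nearly equal scores are cheap to reverse. We therefore merge scores along a grid of step $h$, placed so that few scores are near it *at every scale*. Call an offset $z\in[0,h)$ *sparse* if
$$\#\{i:\ {\rm dist}(b_i,\ z+h\mathbb Z)\le r\}\le\frac{4rn}{h}\qquad\text{for all }r>0.$$

> **Algorithm 1: Sparse Grid**
>
> **Input:** Borda scores $b=b(p)$, step $h\in(0,1]$.
>
> 1. Find the smallest sparse offset $z\in[0,h)$.
> 2. Set $s_i=\lfloor(b_i-z)/h\rfloor$ for each item $i$.
>
> **Output:** $T_h(p)={\rm ord}(s)$.

**Theorem 4.3.** *The statistic $T_h$ is well defined and can be computed from $b(p)$ in $O(n^2\log n)$ operations. It satisfies*
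$$R^{\max}(T_h)\le c_n+2h,\qquad R^\theta(T_h)\le\max(c_n,\theta-\ell_n)+h,$$
*and, for all $n$, $p$ and $\delta\in(0,1]$,*
$$\varepsilon^\star_{p,T_h}(\delta)\ge\frac h8\sqrt\delta.$$

*Proof sketch.* Sparse offsets exist by the covering argument behind the Hardy–Littlewood maximal inequality. An attack of budget $\varepsilon$ can create a conflict only between two items that are both within $2\varepsilon$ of the grid. See Appendix E.

For a fixed $h<1/6$, Theorem 3.3 shows that this breakdown function is optimal up to a constant factor, simultaneously for all $\delta\ge\omega_n^2$.

## 5. Comparison with the Merge Statistics

Let $p$ be uniform on the $n$ cyclic shifts of $1\prec2\prec\dots\prec n$. All Borda scores are equal. By identity (6) in Appendix E, the medians are the rankings that give every triple the same cyclic orientation as the shifts. These are the shifts themselves, and $L_p^\star=\ell_n$.

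Adding an arbitrarily small mass to one shift makes it the unique median. Items that are consecutive in this shift appear in that order with probability at least $1-1/n$. Hence the Naïve and Downward Merge procedures of Goibert et al. (2023), applied to the Kemeny median with any threshold below $1/2-1/n$, merge nothing at $p$ or at these perturbations. Each shift is at distance $\lfloor n^2/4\rfloor/N\ge1/2$ from another one. Both procedures therefore have $\varepsilon^\star_{p,T}(1/2)=0$.

In contrast, $B$ and $T_h$ tie all items at $p$ and pay exactly $c_n$. The instability here comes from cycles of strong majorities, which a test of pairwise indifference does not detect.

## 6. Conclusion

We determined the worst-case price of robustness in consensus ranking and the optimal order of the uniform breakdown function, and we gave efficient statistics that reach them. Two constants remain open. For the averaged loss $L^{1/2}$, the price is known only within a factor of two. The best multiplicative guarantee lies between $(2n-1)/(n+1)$ and Borda's, which is at most $5$. Our lower bounds concern deterministic statistics and unrestricted distributions. They do not exclude better tradeoffs under structural assumptions, or for randomized statistics whose stability is measured in law.

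## A. Notation for the Appendices

For antisymmetric matrices $x$ and $y$, let
$$\langle x,y\rangle=\frac1N\sum_{i<j}x_{ij}y_{ij},\qquad\|x\|=\frac1N\sum_{i<j}|x_{ij}|,$$
$${\rm div}_i\,x=\sum_jx_{ij},\qquad{\rm curl}_{ijk}\,x=x_{ij}+x_{jk}+x_{ki}.$$
With $m^p=\mathbb E_{\Sigma\sim p}\,x^\Sigma$, we have
$$L_p^{1/2}(\pi)=\tfrac12\big(1-\langle x^\pi,m^p\rangle\big),\qquad\|m^p-x^\sigma\|=2L_p(\sigma).\tag{3}$$
The curl of $x^\pi$ is $0$ on a triple containing a tie. On any other triple it is $\pm1$, according to the cyclic orientation.

We denote by $\pi*\rho\in\pi$ the ranking that breaks the ties of $\pi$ according to the ranking $\rho$. It satisfies $d_\tau(\pi*\rho,\rho)=D(\pi,\rho)$.

## B. Proof: Lower Bounds on the Price of Robustness

### B.1 Continuous scores

*Proof of Proposition 3.2.* Let $U$ be uniform on $[0,1)$. For $y\in\mathbb R^n$, sort the items by increasing $\lfloor y_i+U\rfloor$, with ties broken by increasing index. Let $\mu(y)\in\mathcal M$ be the law of this ranking. Using the same $U$ for two vectors gives ${\rm TV}(\mu(y),\mu(y'))\le\sum_i|y_i-y_i'|$, so $\mu$ is continuous.

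For $i<j$, item $j$ precedes item $i$ with probability $u_{ij}=\min(1,\max(0,y_i-y_j))$. Let $\psi$ be the even, 1-periodic function equal to $u(1-u)$ on $[0,1]$. Then
$$N\,V(\mu(y))=\sum_{i<j}2u_{ij}(1-u_{ij})\le\sum_{i\ne j}\psi(y_i-y_j).$$
List the fractional parts of the $y_i$ as $z_1\le\dots\le z_n$, and set $z_{i+n}=z_i+1$. For $1\le k<n$, the $n$ numbers $z_{i+k}-z_i$ lie in $[0,1]$ and sum to $k$. By concavity,
$$\sum_{i\ne j}\psi(y_i-y_j)=\sum_{k=1}^{n-1}\sum_{i=1}^n\psi(z_{i+k}-z_i)\le\sum_{k=1}^{n-1}\frac{k(n-k)}n=\frac{n^2-1}6.$$
Thus $V(\mu(y))\le\ell_n$ for every $y$.

For each integer $K$, Brouwer's theorem provides $p_K\in\mathcal M$ with $p_K=\mu(-Ks(p_K))$. Let $p$ be the limit of a convergent subsequence. Then $V(p)\le\ell_n$.

Suppose that $s_i(p)<s_j(p)$. Along the subsequence, eventually $-Ks_i(p_K)\ge-Ks_j(p_K)+1$. So $j$ precedes $i$ with probability one under $p_K$, and hence under $p$. ∎

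### B.2 From robust statistics to continuous scores

The first lemma is a version for bucket rankings of the stability of mean ranks that underlies the analysis of Coppersmith et al. (2010).

**Lemma B.1.** *Let $\Gamma$ be a random ranking and $y_i=\mathbb E\,\Gamma(i)$. For every bucket ranking $\pi$ and every $\rho\in{\rm ord}(y)$, we have $D(\pi,\rho)\le8\,\mathbb E\,D(\pi,\Gamma)$.*

*Proof.* Put $\Gamma'=\pi*\Gamma$, $y'=\mathbb E\,\Gamma'$ and $e=y-y'$. One passes from $\Gamma$ to $\Gamma'$ by $ND(\pi,\Gamma)$ adjacent swaps. Therefore $\sum_i|e_i|\le2N\,\mathbb E\,D(\pi,\Gamma)$.

Consider a conflict, with $i\prec_\pi j$ and $\rho(j)<\rho(i)$. Then $y_j\le y_i$, so
$$0<y_j'-y_i'\le e_i-e_j.$$
Charge the conflict to $i$ if $e_i\ge-e_j$, in which case $e_i>0$. Otherwise charge it to $j$, in which case $e_j<0$.

Suppose an item $i$ with $e_i>0$ is charged $k$ times. Its $k$ partners $j$ satisfy $y_j'-y_i'\le2e_i$. They all follow $i$ in $\Gamma'$, so these $k$ differences sum to at least $k(k+1)/2$. Hence $k\le4e_i$. Symmetrically, an item $j$ with $e_j<0$ is charged at most $4|e_j|$ times. Altogether, $ND(\pi,\rho)\le4\sum_i|e_i|$. ∎

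**Lemma B.2.** *Let $T$ be $\delta$-robust and $\eta>0$. There are $p,p'\in\mathcal M$ with ${\rm TV}(p,p')\le\eta$ and $V(p)\le\ell_n$ such that*
$$D(T(p'),\sigma^{\rm rev})\le6\sqrt\delta+\eta\qquad\text{for all }\sigma\text{ in the support of }p.$$

*Proof.* For each $q$, choose $r(q)\in(0,\eta]$ such that $D(T(q),T(q'))<\delta$ whenever ${\rm TV}(q,q')<2r(q)$. Cover $\mathcal M$ by finitely many open balls with centers $q_a$ and radii $r(q_a)$. Let $(\lambda_a)$ be a continuous partition of unity subordinate to this cover, and put $\pi_a=T(q_a)$.

If $\lambda_a(q)\lambda_{a'}(q)>0$, then ${\rm TV}(q_a,q_{a'})<2\max(r(q_a),r(q_{a'}))$. Since $D$ is symmetric, it follows that
$$D(\pi_a,\pi_{a'})<\delta.\tag{4}$$

We combine the $\pi_a$ by repeated tie-breaking, as in the RepeatChoice algorithm of Ailon (2010). Let $K=\lceil8/\eta\rceil$, draw $a_1,\dots,a_K$ independently from $\lambda(q)$, and set
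$$\Gamma_q=\pi_{a_1}*(\pi_{a_2}*\cdots*(\pi_{a_K}*{\rm id})),\qquad s(q)=\mathbb E\,\Gamma_q.$$
The score $s(q)$ is a polynomial in $\lambda(q)$, so it is continuous.

Fix $q$ and a pair $\{i,j\}$. Let $u$ and $v$ be the total weights of the indices $a$ with $i\prec_{\pi_a}j$ and with $j\prec_{\pi_a}i$, and let $w=u+v$. Draw a further independent index $a$ from $\lambda(q)$. If $w=0$, the pair is never a conflict between $\pi_a$ and $\Gamma_q$. Otherwise, $\Gamma_q$ follows the first of its $K$ draws that does not tie the pair, if there is one. The probability of a conflict is then at most
$$\frac{2uv}w+w(1-w)^K\le\sqrt{uv}+\frac1K.$$
By (4), the average of $2uv$ over pairs is $\sum_{a,a'}\lambda_a\lambda_{a'}D(\pi_a,\pi_{a'})<\delta$. Jensen's inequality gives
$$\sum_a\lambda_a(q)\,\mathbb E\,D(\pi_a,\Gamma_q)\le\sqrt{\delta/2}+1/K.$$

Now take $p$ from Proposition 3.2 for the score $s$. Some index $a$ with $\lambda_a(p)>0$ satisfies $\mathbb E\,D(\pi_a,\Gamma_p)\le\sqrt{\delta/2}+1/K$. Set $p'=q_a$. Lemma B.1, applied with $\rho=\sigma^{\rm rev}$, concludes the proof because $8/\sqrt2<6$. ∎

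### B.3 Conclusion of the proof of Theorem 3.1

Take $p,p'$ from Lemma B.2, and write $\pi=T(p')$ and $\kappa=6\sqrt\delta+\eta$. Since $V(p)=\mathbb E\,L_p(\Sigma)$, some $\sigma_0$ in the support of $p$ has $L_p(\sigma_0)\le\ell_n$. In particular, $L_p^\star\le\ell_n$. We have the following three bounds.

- By the triangle inequality, $L_p^{\max}(\pi)\ge L_p(\pi*\sigma_0^{\rm rev})\ge L_p(\sigma_0^{\rm rev})-\kappa\ge1-\ell_n-\kappa$.
- Each ranking in the support agrees with a strict comparison of $\pi$ on at most a proportion $\kappa$ of the pairs. Hence $L^\theta_p(\pi)\ge\theta(1-\kappa)\ge\theta-\kappa$.
- If $\pi$ has no ties, then $L_p(\pi^{\rm rev})\le\kappa$. Hence $L_p(\pi)-L_p^\star\ge1-2\kappa$.

Replacing $p$ by $p'$ changes each loss, and also $L^\star$, by at most $\eta$. Letting $\eta\to0$ proves the bounds for $\delta$-robust statistics. For robust statistics, let also $\delta\to0$. The first bound then gives the ratio $(1-\ell_n)/\ell_n=(2n-1)/(n+1)$ as well. ∎

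## C. Proof: Bound on the Uniform Breakdown Function

### C.1 Entropy of a family with few conflicts

**Lemma C.1.** *Let $\mathcal F$ be a family of bucket rankings with $D(\pi,\pi')\le\delta\le1$ for all $\pi,\pi'\in\mathcal F$, and let $M\ge1$ be an integer. There is a set of at most $(n+1)^{2M}$ bucket rankings such that every $\pi\in\mathcal F$ satisfies $\|x^\pi-x^{\pi_0}\|\le1/M+9\sqrt\delta$ for some $\pi_0$ in this set.*

*Proof.* The *cuts* of $\pi$ are its cumulative bucket sizes, including $0$ and $n$. Coarsen $\pi$ to $\bar\pi$ by keeping only $0$, $n$ and, for each $l=1,\dots,M-1$, the largest cut at most $ln/M$ and the smallest cut at least $ln/M$.

A bucket of $\bar\pi$ that is not a bucket of $\pi$ has no point $ln/M$ strictly between its two cuts. Its size is thus at most $n/M$, and so $\|x^\pi-x^{\bar\pi}\|\le1/M$.

There are at most $(n+1)^{2M}$ possible sets of cuts for $\bar\pi$. We choose one representative for each set that occurs. It remains to compare two coarsenings $\bar\pi,\bar\pi'$ with the same cuts. Coarsening creates no conflict, so $D(\bar\pi,\bar\pi')\le\delta$.

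Let $S_l$ and $S'_l$ be the unions of their first $l$ buckets. The sets $S_l\setminus S_l'$ and $S_l'\setminus S_l$ have equal size, and every pair with one item in each is a conflict. Their size is therefore at most $\sqrt{\delta N}$.

An item in bucket $l$ of $\bar\pi$ but not in bucket $l$ of $\bar\pi'$ lies in $S_l\setminus S_l'$ or in $S_{l-1}'\setminus S_{l-1}$. There are at most $2\sqrt{\delta N}$ such items per bucket. So at most $2n\sqrt{\delta N}$ pairs are tied in $\bar\pi$ but not in $\bar\pi'$, and the same holds with the roles exchanged. Since $n/\sqrt N\le\sqrt3$,
$$\|x^{\bar\pi}-x^{\bar\pi'}\|\le2\delta+4\sqrt{3\delta}\le9\sqrt\delta.\qquad∎$$

### C.2 Proof of Theorem 3.3

We may assume that the infimum is positive. Fix $0<\varepsilon<\inf_p\varepsilon^\star_{p,T}(\delta)$. Put $k=\lceil1/\varepsilon\rceil\le2/\varepsilon$ and $\kappa=\sqrt\delta+\omega_n$.

**A random distribution.** Let $z_1,\dots,z_n$ be uniform on $[0,1]$. Let $\xi_{iv}$, for $i\in[n]$ and $v\in[k]$, have density $e^{-|\xi|}/2$. All these variables are independent. For a scale $\beta>0$, vote $v$ sorts the numbers $z_i+\beta\xi_{iv}$. Let $p$ be the empirical distribution of the $k$ votes, and put
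$$\sigma={\rm ord}(z),\qquad X=x^{T(p)},\qquad\zeta_{iv}={\rm sgn}\,\xi_{iv}.$$
Vote $v$ disagrees with $\sigma$ on $\{i,j\}$ only if $z_j-z_i$ lies between $0$ and $\beta(\xi_{iv}-\xi_{jv})$. The density of $z_j-z_i$ is at most $1$, so $\mathbb E\,L_p(\sigma)\le2\beta$. By (3),
$$R^{1/2}(T)\ge\mathbb E\big[L_p^{1/2}(T(p))-L_p(\sigma)\big]\ge\tfrac12-\tfrac12\,\mathbb E\langle X,x^\sigma\rangle-4\beta.\tag{5}$$

**Integration by parts.** On the unit square, let $\varphi(y,y')=\min(y,y',1-y,1-y')$. This function is symmetric, Lipschitz, at most $1/2$, and zero on the boundary. Almost everywhere, $(\partial_1-\partial_2)\varphi={\rm sgn}(y'-y)$.

Let $F(y,y')=\mathbb E[X_{ij}\mid z_i=y,z_j=y']$. This is the integral of a bounded function of the noisy scores against shifted Laplace densities. It is therefore Lipschitz, and differentiating the densities gives
$$(\partial_2-\partial_1)F=\frac1\beta\sum_v\mathbb E\big[X_{ij}(\zeta_{jv}-\zeta_{iv})\mid z_i=y,z_j=y'\big].$$
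Moreover,
$$\mathbb E[X_{ij}x^\sigma_{ij}]=\iint F\,(\partial_1-\partial_2)\varphi=\iint\varphi\,(\partial_2-\partial_1)F.$$
Averaging over pairs, we obtain
$$\mathbb E\langle X,x^\sigma\rangle=\frac1\beta\sum_{v=1}^k\mathbb E\,\Psi_v(X),\qquad\Psi_v(x)=\frac1N\sum_{i<j}x_{ij}\,\varphi(z_i,z_j)(\zeta_{jv}-\zeta_{iv}).$$

**The contribution of one vote.** Condition on $z$ and on all votes other than $v$. As vote $v$ varies, the resulting distributions stay within distance $1/k\le\varepsilon$ of each other. The possible outputs thus form a family to which Lemma C.1 applies. The representatives do not depend on the signs $\zeta_{\cdot v}$, which remain independent and uniform.

The functional $\Psi_v$ is 1-Lipschitz for $\|\cdot\|$. For a fixed representative, it has the form $\sum_ju_j\zeta_{jv}$ with $|u_j|\le(n-1)/(2N)=1/n$. It is then centered and sub-Gaussian with variance proxy $1/n$. The expected maximum of $Q$ such variables is at most $\sqrt{2\log Q/n}$. Taking $M=\lceil1/\omega_n\rceil\le2/\omega_n$, we get
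$$\mathbb E\,\Psi_v(X)\le9\sqrt\delta+\frac1M+2\sqrt{\frac{M\log(n+1)}n}\le9\sqrt\delta+4\omega_n\le9\kappa.$$

Hence $\mathbb E\langle X,x^\sigma\rangle\le18\kappa/(\varepsilon\beta)$, and (5) gives $\gamma\le9\kappa/(\varepsilon\beta)+4\beta$. The choice $\beta=\frac32\sqrt{\kappa/\varepsilon}$ yields $\gamma\le12\sqrt{\kappa/\varepsilon}$, that is, $\varepsilon\le144\kappa/\gamma^2$. ∎

## D. Proof: Attacks of Large Amplitude

We prove Theorem 3.4. The first step exhibits two almost opposite rankings that are adjacent on the linear ordering polytope, a relation studied by Young (1978).

**Two isolated rankings of $[k]$.** Let $e_i=2$ for even $i$ and $e_i=0$ for odd $i$. Define the strict rankings
$$\nu^+={\rm ord}\big((e_i+i)_i\big),\qquad\nu^-={\rm ord}\big((e_i-i)_i\big).$$
They agree on the pairs $\{i,i+1\}$. All other pairs are ordered by increasing index in $\nu^+$ and by decreasing index in $\nu^-$.

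Call a triple $(i,i+1,j)$ *marked* if $j\notin\{i-1,i,i+1,i+2\}$. For $\nu\in\mathfrak S_k$, put
$$\Phi(\nu)=\sum_{i<k}\frac{1-x^{\nu^+}_{i,i+1}\,x^\nu_{i,i+1}}2+\sum_{(i,i+1,j)\ {\rm marked}}\frac{1-x^{\nu^+}_{i,i+1}\,{\rm curl}_{i,i+1,j}\,x^\nu}2.$$
Every term is $0$ or $1$, and $\Phi(\nu^\pm)=0$.

Conversely, suppose $\Phi(\nu)=0$. Then $\nu$ agrees with $\nu^\pm$ on consecutive pairs, and $x^\nu_{ij}=x^\nu_{i+1,j}$ on every marked triple. Widening a pair one step at a time shows that $x^\nu_{ij}=x^\nu_{1k}$ whenever $j\ge i+2$. Hence $\nu\in\{\nu^+,\nu^-\}$.

For $t\in[-1,1]$, let $\Phi_t(\nu)=\Phi(\nu)-\frac t2x^\nu_{1k}$. Its minimum is $-|t|/2$. Every $\nu\notin\{\nu^+,\nu^-\}$ exceeds this minimum by at least $1$. So does $\nu^-$ at $t=1$, and so does $\nu^+$ at $t=-1$. We can write
$$\Phi_t(\nu)={\rm const}-\sum_{i<j}w^t_{ij}x^\nu_{ij},\qquad\sum_{i<j}|w^t_{ij}|\le2k^2,$$
with $w^t$ continuous in $t$.

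**A path of distributions.** We use the construction of McGarvey (1953). Mix in equal parts a ranking $(i,j,\text{rest})$ and the ranking $(\text{reversed rest},i,j)$. The mean sign is $1$ on $(i,j)$ and $0$ on all other pairs. Combining such mixtures with the uniform distribution gives a continuous path of distributions on $\mathfrak S_k$ with mean sign matrix $w^t/(2k^2)$.

Replace each element of $[k]$ by a group of $g=\lfloor n/k\rfloor$ items, ordered uniformly at random within the group. Place the leftover items, in uniformly random order, all first or all last according to a fair coin. This defines a continuous path $p_t$ in $\mathcal M$.

Let $\nu$ be the following random ranking of $[k]$. Choose one item uniformly from each group, order these items by $T(p_t)$, and break ties by independent uniform labels. By (3),
$$L_{p_t}^{1/2}(T(p_t))-L^\star_{p_t}\ge\frac{g^2}{4k^2N}\,\mathbb E\big[\Phi_t(\nu)-\min\Phi_t\big].$$
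The factor in front is at least $1/(8k^4)$, because $g\ge n/(2k)$. The regret assumption therefore gives
$$\mathbb P(\nu\notin\{\nu^+,\nu^-\})\le\eta:=\frac1{20k^2}.$$
It also gives $\mathbb P(\nu=\nu^+)\ge1-\eta$ at $t=1$ and $\mathbb P(\nu=\nu^-)\ge1-\eta$ at $t=-1$.

**No output mixes the two rankings.** Resample the item and label of each group in turn. This produces copies $\nu_0,\dots,\nu_k$ of $\nu$, with $\nu_0$ and $\nu_k$ independent. Consecutive copies differ by moving at most one element.

The rankings $\nu^+$ and $\nu^-$ disagree on the disjoint pairs $\{1,3\}$ and $\{2,4\}$, so no single move connects them. If $\nu_0=\nu^+$ and $\nu_k=\nu^-$, some intermediate copy is thus neither of them. Hence
$$\mathbb P(\nu=\nu^+)\,\mathbb P(\nu=\nu^-)\le k\eta.$$
The larger factor is at least $1/4$, so the smaller is at most $4k\eta$. The larger is then at least $1-5k\eta=1-1/(4k)$.

**The jump.** Classify $t$ according to which factor is larger. This partitions $[-1,1]$ into two nonempty classes. By connectedness, some $t_0$ in one class is a limit of points $t$ of the other.

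Consider two groups on which $\nu^+$ and $\nu^-$ disagree. An output of class $\pm$ strictly orders at least a proportion $1-1/(2k)$ of their cross pairs as $\nu^\pm$ does, because a tie is broken wrongly with probability $1/2$. Outputs of different classes thus conflict on at least a proportion $1-1/k$ of these cross pairs.

There are $(k-1)(k-2)/2$ such pairs of groups, and $kg\ge n-k\ge n(1-1/k)$. Therefore
$$D(T(p_{t_0}),T(p_t))\ge\Big(1-\frac1k\Big)\frac{(k-1)(k-2)g^2}{n^2}\ge\Big(1-\frac1k\Big)^3\Big(1-\frac3k\Big)\ge1-\frac6k.$$
Letting $t\to t_0$ gives $\varepsilon^\star_{p_{t_0},T}(1-6/k)=0$. ∎

## E. Proof: Guarantees for the Optimal Statistics

### E.1 Proof of Lemma 4.1

For antisymmetric matrices $x$ and $y$,
$$nN\langle x,y\rangle=\sum_i{\rm div}_i\,x\ {\rm div}_i\,y+\sum_{i<j<k}{\rm curl}_{ijk}\,x\ {\rm curl}_{ijk}\,y.\tag{6}$$
This is the cycle–cocycle decomposition used by Zwicker (1991). To check it, expand the right-hand side. Each product $x_{ij}y_{ij}$ occurs twice in the first sum and $n-2$ times in the second. Each product $x_{ij}y_{ik}$ with $j\ne k$ occurs with coefficients $+1$ and $-1$ respectively.

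Take $x=x^\pi$ and $y=m^p$. Since ${\rm div}_i\,m^p=n+1-2nb_i$, the first sum equals $nNA_p(\pi)$. Each term of the second sum has absolute value at most $1$, and vanishes if the triple contains a tie. The proportion of triples containing a tie is at least ${\rm tie}(\pi)$. As $\binom n3/(nN)=c_n$, the lemma follows from (3). ∎

### E.2 Proof of Proposition 4.2

Let $\Delta(p)$ be the difference between the two smallest values of $L_p(\sigma)$, counted with multiplicity, and let $\sigma^\star$ be a median. Define
$$s(p)=b(p)+\frac{\Delta(p)}\eta\,\sigma^\star.$$
This score is continuous, because $\Delta$ is continuous and $\sigma^\star$ is bounded and locally constant wherever $\Delta>0$. If $\Delta(p)\ge\eta$, then ${\rm ord}(s(p))=\sigma^\star$, because $|b_i-b_j|<1$.

By the rearrangement inequality, any $\sigma\in{\rm ord}(s(p))$ maximizes $\sum_i\sigma(i)s_i(p)$. Since $\sum_i\sigma(i)\sigma^\star(i)\le\sum_i\sigma^\star(i)^2$, it follows that $\sum_i\sigma(i)b_i\ge\sum_i\sigma^\star(i)b_i$.

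Now $A_p(\sigma)=\frac2N\sum_ib_i(2\sigma(i)-n-1)$, so $A_p(\sigma)\ge A_p(\sigma^\star)$. Lemma 4.1, applied to $\sigma$ and to $\sigma^\star$, gives $L_p(\sigma)-L_p^\star\le c_n$. The reverse inequality for the regret is Theorem 3.1. ∎

### E.3 Proof of Theorem 4.3

**Existence.** Place the $n$ scores on the circle $\mathbb R/h\mathbb Z$. If $z$ is not sparse, some closed arc of radius $r$ around $z$ contains more than $4rn/h$ scores, and necessarily $r<h/4$. A slightly larger open arc $I$ contains more than $2n|I|/h$ scores.

Suppose that no offset is sparse. These open arcs then cover the circle, and we take a minimal finite subcover. It covers no point three times, because among three arcs with a common point, one lies in the union of the other two. Counting scores gives $2n>\sum_I2n|I|/h\ge2n$, a contradiction.

**Computation.** Sort the periodic multiset $\bigcup_i(b_i+h\mathbb Z)$. An offset is not sparse exactly when it lies in an interval
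$$\Big(y_k-\frac{kh}{4n},\ \ y_1+\frac{kh}{4n}\Big),$$
where $y_1\le\dots\le y_k$ are $k\le n$ consecutive points of the multiset. Modulo $h$, there are at most $n^2$ such open intervals. A smallest sparse offset therefore exists, and sorting the endpoints finds it in $O(n^2\log n)$ operations.

**Regret.** Scores in one bucket differ by less than $h$, and distinct buckets are ordered as the scores are. Hence $A_p^\star-A_p(\sigma)\le4h$ for every $\sigma\in T_h(p)$, and $A_p^\star-A_p(T_h(p))\le2h$. The regret bounds follow from (1) and (2).

**Breakdown function.** Let $\varepsilon={\rm TV}(p,q)>0$, so that $|b_i(p)-b_i(q)|\le\varepsilon$ for all $i$. Suppose $i$ precedes $j$ in $T_h(p)$ and $j$ precedes $i$ in $T_h(q)$. Whatever grid is used for $q$, we have $b_j(q)<b_i(q)$. Hence $0<b_j(p)-b_i(p)\le2\varepsilon$.

A point of the grid used for $p$ separates $b_i(p)$ and $b_j(p)$, so both scores are within $2\varepsilon$ of that grid. By sparsity, the number $k$ of items with this property is at most $8\varepsilon n/h$. Therefore
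$$D(T_h(p),T_h(q))\le\frac{k(k-1)}{n(n-1)}\le\Big(\frac{8\varepsilon}h\Big)^2.$$
Reaching amplitude $\delta$ thus requires $\varepsilon\ge h\sqrt\delta/8$. ∎
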